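# The Exact Control Effort Threshold for Output Feedback Sliding Mode Control of Linear Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the control amplitude that deterministic sampled output feedback needs to make the sliding boundary layer arbitrarily thin. The plant is linear, known and minimal, and its transfer matrix to the switching function is invertible. Non-decaying modes of the sliding dynamics are assumed invisible in the measured output, which is automatic for square plants. The matched disturbance has amplitude at most $F$ and slope at most $L$ in each channel.

The threshold is given by an exact formula. It equals $F$ for minimum phase plants and is infinite if a zero lies in the open right half-plane. In the remaining case, with zeros on the imaginary axis, it lies strictly between $F$ and $3F$. If $L\ge2\omega F$, where $\omega$ is the largest frequency of these zeros, it equals $(1+J)F$, where $J$ is the Jung constant of the space of bounded output-nulling inputs. At least twice the disturbance amplitude is then needed, however fast the sampling. The universal factor $3$ is sharp, and linear controllers admit no universal factor.

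## 1 INTRODUCTION

A basic design rule of sliding mode control says that the actuator must be slightly stronger than the matched disturbance. Under sampling, the state can only be confined to a boundary layer around the sliding surface. It is natural to expect that the rule survives, and that faster sampling simply thins the layer.

Most work on sampled-data sliding modes concerns the thickness of this layer. With sampling period $T$, delayed disturbance estimates give $O(T^2)$ (Su et al., 2000), and extrapolation gives $O(T^3)$ at the sampling instants (Nguyen et al., 2016). These laws have transients of size $O(1/T)$. Nguyen et al. (2019), whose paper is our starting point, reduced the effort to $O(1)$ at the cost of one order of accuracy, for minimum phase plants of relative degree one. Seeber and Andritsch (2025) obtained the optimal layer for a single integrator with saturation level $F+O(T)$. Zapf et al. (2026) obtained the optimal order for a double integrator with unrestricted input, and Levant and Livne (2015) treated homogeneous multivariable designs.

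Zeros on the stability boundary have been studied in almost disturbance decoupling and $H_\infty$ control (Weiland and Willems, 1989; Scherer, 1992) and in linear $\ell^1$ control (Vidyasagar, 1991). It is also known that nonlinear controllers can improve peak performance (Stoorvogel, 1995). To our knowledge, the least amplitude over all sampled controllers has not been determined for such plants.

The following example shows that the design rule can fail. Let
$$\dot s=-2s-\xi+u+f,\qquad \dot\xi=s,$$
which has a zero at the origin. With $u=0$, the motion $s=a\sin^2(\pi t/T)$ is produced by a disturbance of slope $O(a/T^2)$. All its samples vanish, while $\xi$ and $f$ grow like $at/2$. The disturbance can thus creep unnoticed to either $F$ or $-F$, and then swing to the opposite extreme. To keep $s$ small, the control must follow a change of $2F$ whose sign it cannot foresee.

Under Assumptions 1–3 below, this paper establishes the following.

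i) The effort threshold is $F+\rho$, where $\rho$ is the Chebyshev radius defined in (4), unless a zero lies in the open right half-plane. In that case it is infinite. No relative degree condition is imposed (Theorems 3.1 and 3.2).

ii) Every ultimate effort above the threshold is achieved with $O(1)$ transients. It can be imposed as a hard bound, from every initial state, if the plant has no pole in the open right half-plane. For uniform relative degree $r$ and semisimple imaginary zeros, the layer has the optimal order $T^{r+1}$ (Theorem 3.2).

iii) A finite threshold is always below $3F$, and for $L\ge2\omega F$ it is given by a Jung constant (Theorem 3.3). For linear controllers and large $L$, a projection constant takes its place, and this constant can be arbitrarily large (Theorem 3.4).

Throughout, $|\cdot|$ is the maximum norm of a vector. The supremum norms on $\mathbb R$ and on an interval $I$ are $\|\cdot\|$ and $\|\cdot\|_I$. We write $y[k]=y(kT)$ and $\partial=d/dt$. The letter $c$ denotes constants that may change from line to line.

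Section 2 formulates the problem, Section 3 proves the results, Section 4 computes examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

The plant and its switching function are
$$\dot x=Ax+B(u+f),\qquad y=Cx,\qquad s=Hy, \tag{1}$$
with $u,f,s\in\mathbb R^m$ and $y\in\mathbb R^p$.

**Assumption 1.** The disturbance belongs to the set $\mathcal F$ of locally absolutely continuous functions on $\mathbb R$ with $\|f\|\le F$ and $\|\dot f\|\le L$, where $F,L>0$.

**Assumption 2.** The triple $(A,B,C)$ is minimal, and $HC(\lambda I-A)^{-1}B$ is an invertible rational matrix.

By the structure theorem for square invertible systems (Morse, 1973; Sannuti and Saberi, 1987), there are coordinates $x=(\sigma,\xi)$ in which
$$\dot\sigma=A_1\sigma+B_1(u+f-N\xi),\qquad s=C_1\sigma,\qquad \dot\xi=Q\xi+Ps, \tag{2}$$
and the Rosenbrock matrix of $(A_1,B_1,C_1)$ is unimodular. Hence there are polynomial matrices $\Sigma,R$ such that, in the sense of distributions,
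$$\dot\sigma=A_1\sigma+B_1w,\ \ s=C_1\sigma\quad\Longleftrightarrow\quad \sigma=\Sigma(\partial)s,\ \ w=R(\partial)s. \tag{3}$$
The pairs $(A_1,B_1)$ and $(Q,P)$ are controllable. The motions with $s\equiv0$ are exactly those with $\sigma=0$, $\dot\xi=Q\xi$ and $u+f=N\xi$. We call the eigenvalues of $Q$ the *zeros*. Let $\mathcal X$ be the spectral subspace of $Q$ for the closed right half-plane.

**Assumption 3.** The output $y$ vanishes at every state $(0,\xi)$ with $\xi\in\mathcal X$.

**Remark 2.1.** Assumption 3 is automatic if $p=m$. For $p>m$, it says that $H$ stabilizes all sliding modes that are visible in $y$. The setting of Nguyen et al. (2019) is the case where $HCB$ is invertible and $\mathcal X=\{0\}$.

A *controller* with period $T$ is any sequence of deterministic maps $(y[0],\dots,y[k])\mapsto u[k]$, followed by a zero-order hold. It is a *$(U,\varepsilon)$-controller* if, for all $x(0)$ and all $f\in\mathcal F$,
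$$\limsup_{t\to\infty}|u(t)|\le U,\qquad \limsup_{t\to\infty}|s(t)|\le\varepsilon .$$
The *effort threshold* $U^*$ is the infimum of those $U$ such that, for every $\varepsilon>0$, a $(U,\varepsilon)$-controller exists for some $T$. Restricting the maps to be linear, but possibly time-varying, defines $U^*_{\rm lin}$.

The threshold will be expressed through the space
$$V=\{t\mapsto Ne^{Qt}\xi:\ e^{Qt}\xi\text{ is bounded on }\mathbb R\},$$
with the norm $\|\cdot\|$. This is a finite-dimensional, shift-invariant space of trigonometric polynomials. Each $v\in V$ is determined by its restriction to any half-line, and the supremum of $|v|$ on that half-line is $\|v\|$.

For bounded $\mathcal K\subset V$, let $\operatorname{rad}\mathcal K=\min_{v_0\in V}\sup_{v\in\mathcal K}\|v-v_0\|$. A minimizer is a Chebyshev center. Define
$$\mathcal K(g)=\{v\in V:\ g+v\in\mathcal F\},\qquad \rho=\sup_{g\in\mathcal F}\operatorname{rad}\mathcal K(g). \tag{4}$$
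This is a radius of information in the sense of optimal recovery (Micchelli and Rivlin, 1977).

Let $\omega$ be the largest modulus of an imaginary zero, and $\nu$ the largest size of a Jordan block of $Q$ on the imaginary axis. If there is no such zero, then $V=\{0\}$ and $\rho=0$, and we put $\nu=1$.

**Lemma 2.1.** *The map $\xi\mapsto Ne^{Qt}\xi$ is injective on $\mathcal X$, and $(A,HC)$ is detectable.*

*Proof.* If $\xi\in\mathcal X$ and $Ne^{Qt}\xi\equiv0$, then $(0,e^{Qt}\xi)$ is a free motion of (1) with $y\equiv0$. Observability gives $\xi=0$. An undetectable mode of $(A,HC)$ would generate a nonzero motion of this kind. ∎

Sampling gives a matched disturbance a small unmatched component. The next lemma uses that component to start any motion with $y\equiv0$ without detection. Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $\beta_\ell(t)=\beta(t/\ell)$, where $\ell$ is a positive multiple of $T$.

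**Lemma 2.2.** *Fix $T$. Let $x_v,v$ be bounded on $(-\infty,0]$, with $\dot x_v=Ax_v+Bv$ and $Cx_v=0$. For all $(A',B')$ near $(A,B)$ and all $\ell$, there is a smooth $\varphi$, supported in $(-2\ell,0)$, such that*
$$\|\varphi\|+\|\dot\varphi\|\le c_{T,v}\big(\ell^{-1}+|A'-A|+|B'-B|\big)$$
*and the response of $(A',B',C)$ from rest to $\beta_\ell v+\varphi$ has $y[k]=0$ for all $k\le0$.*

*Proof.* The function $\beta_\ell x_v$ solves the equation of $(A',B')$ with input $\beta_\ell v$ and additional forcing
$$\dot\beta_\ell x_v+\beta_\ell\big((A-A')x_v+(B-B')v\big).$$
Let $\zeta_k$ be the state increment caused by this forcing over a sampling interval $[kT,(k+1)T]\subset[-2\ell,0]$. Fix a smooth nonzero $\phi\ge0$ supported in $(0,T)$. The Gramian
$$W=\int_0^T\phi(t)e^{A'(T-t)}B'B'^{\top}e^{A'^{\top}(T-t)}dt$$
is uniformly invertible near $(A,B)$. The input $\varphi(kT+t)=\phi(t)B'^\top e^{A'^\top(T-t)}W^{-1}\zeta_k$ produces the same increment and obeys the stated bound. The response therefore equals $\beta_\ell x_v$ at every sampling instant up to time $0$. ∎

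## 3 MAIN RESULTS

Assumptions 1–3 hold throughout. Theorems 3.1 and 3.2 together prove that
$$U^*=\begin{cases}F+\rho,&\text{if no zero lies in the open right half-plane},\\ \infty,&\text{otherwise}.\end{cases} \tag{5}$$

### 3.1 Derivation of the Lower Bound

Seeber and Andritsch (2025) and Zapf et al. (2026) bound the accuracy by comparing disturbances with identical samples. Here such differences accumulate over a long time, until their size is independent of $T$. We first make the asymptotic specification uniform.

**Lemma 3.1.** *Take a $(U,\varepsilon)$-controller, $U'>U$ and $x(0)=0$. There are $f_0\in\mathcal F$ and a sampling instant $t_0$ with $f_0(t_0)=0$ such that every $f\in\mathcal F$ equal to $f_0$ on $[0,t_0]$ gives $|u|\le U'$ and $|s|\le2\varepsilon$ on $[t_0,\infty)$.*

*Proof.* First ignore the conditions that $t_0$ is a sampling instant and $f_0(t_0)=0$. If the claim failed, every finite disturbance history would have a continuation that violates a bound later. Concatenation and causality would give one $f\in\mathcal F$ with violations at arbitrarily large times, which is impossible. To meet the two conditions, continue the history by a ramp to zero and enlarge $t_0$. ∎

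**Theorem 3.1.** *Let $U$ be smaller than the right side of (5). There is $\varepsilon_0>0$ such that no $(U,\varepsilon_0)$-controller exists for any $T>0$. For each $T$, this remains true for all plants $(A',B',C)$ with $(A',B')$ in a $T$-dependent neighborhood of $(A,B)$.*

*Proof.* Suppose not. Then for every integer $i\ge1$ there is a period $T_i$ for which plants arbitrarily close to $(A,B)$ have $(U,1/i)$-controllers. Fix $U'>U$, $\alpha\in(0,1)$, $g\in\mathcal F$ and a finite nonempty set $\mathcal K\subset\mathcal K(g)$.

*Step 1: indistinguishable disturbances.* Choose such plants $(A_i,B_i)\to(A,B)$ so close that the perturbation terms in Lemma 2.2 tend to zero for all $v\in\mathcal K$. Apply Lemma 3.1 to each plant. Choose $\ell_i\ge i+|x(t_0)|$ so large that the whole bound of Lemma 2.2 tends to zero. Shift time so that $t_0=-2\ell_i$.

Let $v\in\mathcal K$, and let $f\in\mathcal F$ equal $\alpha(g+v)$ on $(-\infty,0]$. Continue the history $f_0$ by
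$$f_i=\alpha\big(\beta_{\ell_i}(g+v)+\varphi_{i,v}\big)\ \text{ on }[-2\ell_i,0],\qquad f_i=f\ \text{ on }[0,\infty).$$
Since $\alpha<1$, this is admissible for large $i$. Also $f_i\to f$ locally uniformly. The resulting signals satisfy $|u_i|\le U'$ and $|s_i|\le2/i$ after time $-2\ell_i$. By Lemma 2.2 and induction over the samples, the restriction of $u_i$ to $t<0$ depends on neither $v$ nor $f$.

*Step 2: passage to the limit.* Choose $K_o$ with $A-K_oHC$ Hurwitz. The equation
$$\dot x_i=(A_i-K_oHC)x_i+K_os_i+B_i(u_i+f_i)$$
and the choice of $\ell_i$ bound $x_i$ and $\dot x_i$ on $[-\ell_i,\infty)$, uniformly for large $i$. Take limits along one fixed free ultrafilter, locally uniformly for $x_i$ and locally weak-$*$ for $u_i$. The limit is a bounded motion of (1) on $\mathbb R$ with $s\equiv0$. Its control $u^f$ therefore satisfies
$$\|u^f\|\le U',\qquad u^f+f\in V. \tag{6}$$
On $t<0$, the element $u^f+f-\alpha v$ of $V$ is independent of $v$ and $f$. Hence there is a single $v_0\in V$ with $u^f+f=v_0+\alpha v$ on $\mathbb R$ for all these $v$ and $f$.

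*Step 3: the worst continuation.* Choose $v\in\mathcal K$ so that $w=v_0+\alpha v$ satisfies $\|w\|\ge\alpha\operatorname{rad}\mathcal K$. For some component $l$ and some sign, $\limsup_{t\to\infty}\pm w_l(t)=\|w\|$. Choose $f$ with its $l$th component eventually equal to $\mp F$. Then
$$U'\ge\|w-f\|\ge F+\|w\|\ge F+\alpha\operatorname{rad}\mathcal K .$$
Since $U',\alpha,g,\mathcal K$ were arbitrary, $U\ge F+\rho$. This is a contradiction if no zero lies in the open right half-plane.

*Step 4: unstable zeros.* Otherwise there is a nonzero real solution of $\dot\xi=Q\xi$ in $\mathcal X$ that decays as $t\to-\infty$. By Lemma 2.1, $v=N\xi\not\equiv0$. Scale it so that $|v|\le F$ and $|\dot v|\le L$ on $t\le0$. Apply the construction leading to (6) with $g=0$ and the two inputs $\pm v$. Subtracting the two instances of (6) shows that $v$ agrees on $t<0$ with an element of $V$. An element of $V$ that decays at $-\infty$ is zero. Since $v$ is analytic, this is a contradiction. ∎

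**Remark 3.1.** The excess $\rho$ is caused by sampling. If $A$ is Hurwitz, $x(0)=0$ and $y$ is measured continuously, then (2) and (3) determine the past of $f$. The control $u(t)=-f(t-h)$ then gives $s=O(h)$ with effort $F$. In contrast, Theorem 3.1 holds even when $x(0)=0$ is known.

**Remark 3.2.** Suppose that the rightmost zeros lie on the imaginary axis. The neighborhood in Theorem 3.1 then contains minimum phase plants, obtained by shifting $Q$ slightly to the left. At any given sampling rate, the obstruction therefore also affects sufficiently lightly damped zeros.

### 3.2 Development of a Controller for Every Effort above the Threshold

Suppose that no zero lies in the open right half-plane. The design has two loops. A fast loop makes $s$ follow a very small reference. A slow loop reads the position of the sliding dynamics from the recent control signal, and uses the reference to recenter it.

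For a signal or sequence $a$, write $\langle a\rangle=\limsup|a|$, using the norm of $V$ for $V$-valued sequences. Every estimate between such quantities below comes from a pointwise inequality or a stable causal linear system. It therefore also holds for suprema over a finite horizon, after adding a constant independent of the horizon. Whenever a term is absorbed into the left side, the finite-horizon form is used first to prove boundedness.

The plant has *uniform relative degree* $r$ if $HCA^iB=0$ for $i<r-1$ and $B_r=HCA^{r-1}B$ is invertible. The fast loop is a standard disturbance observer.

**Lemma 3.2.** *Consider $\dot\sigma=A_1\sigma+B_1(u+g)$ and $e=C_1\sigma$, with $g$ locally Lipschitz. For small $T$ there are linear controllers using the samples $e[k]$, and positive numbers $\eta,\eta'$ tending to zero with $T$, such that*
$$\langle e\rangle\le\eta X,\qquad \langle\sigma\rangle+\langle u+g\rangle\le\eta'X,\qquad X=\langle g\rangle+\langle\dot g\rangle .$$
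*For uniform relative degree $r$, one can take $\eta=cT^{r+1}$ and $\eta'=cT$.*

*Proof.* Choose $K$ with $A_1+B_1K$ Hurwitz and put $R_1=R-K\Sigma$. By (3), $w:=u+g-K\sigma$ equals $R_1(\partial)e$. Also $\langle\sigma\rangle+\langle\dot\sigma\rangle\le c\langle w\rangle$. For $l>\deg R_1$, take a minimal realization of the strictly proper analog law
$$\big((1+h\partial)^l-1\big)u=-R_1(\partial)e .$$
It gives $(1+h\partial)^lu=K\sigma-g$. The impulse response of $(1+h\partial)^{-l}$ is a probability density of mean $lh$, so
$$\langle w\rangle\le lh\langle\dot g-K\dot\sigma\rangle\le lh\big(\langle\dot g\rangle+c\langle w\rangle\big).$$
For small $h$ this yields $\langle\sigma\rangle+\langle u+g\rangle\le ch\langle\dot g\rangle$. Taking $g=0$ and using observability of the controller shows that the analog loop is exponentially stable.

Now sample and hold both $e$ and $u$. This perturbs the equation of the closed-loop state $x_c$ by a linear function of $x_c(t)-x_c(kT)$. Its size is at most $c_hT(\langle x_c\rangle+\langle g\rangle)$. For $T$ small relative to $h$, absorption gives $\langle x_c\rangle\le c_h\langle g\rangle$, and the preceding estimate changes by at most $h\langle g\rangle$. Letting $h\to0$ slowly with $T$ proves the first claim.

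For uniform relative degree $r$, we may take $\sigma=(e,\dots,e^{(r-1)})$. Then $B_r^{-1}e^{(r)}=u+\tilde g$, with $\tilde g=g+K_0\sigma$ for a constant matrix $K_0$. Rescale time by $T$ and $e$ by $T^rB_r$. The sampled integrator chain is controllable, and its extension by a constant $\tilde g$ is observable. Use a deadbeat observer and a deadbeat feedback, and subtract the estimate of $\tilde g$.

The chain state and the estimation error then obey a nilpotent recursion independent of $T$. It is driven only by the variation of $\tilde g$ within a period. Undoing the scaling gives, also between samples,
$$\langle e^{(i)}\rangle\le cT^{r+1-i}\langle\dot{\tilde g}\rangle,\qquad 0\le i\le r.$$
Finally, $\langle\dot{\tilde g}\rangle\le\langle\dot g\rangle+cT\langle\dot{\tilde g}\rangle$, and the last term can be absorbed. ∎

During sliding, $u+f$ is close to an element of $V$. The next lemma recovers that element from $u$ alone.

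**Lemma 3.3.** *For each $\delta>0$ there are $\tau,c>0$ with the following property. Every interval $I$ of length $\tau$ admits a map $\mathcal C_I:L^\infty(I;\mathbb R^m)\to V$ such that, for all $u$, all $f\in\mathcal F$ and all $v\in V$,*
$$\|\mathcal C_I(u)-v\|\le\rho+\delta+c\|u+f-v\|_I. \tag{7}$$

*Proof.* By finite dimension and shift invariance, $\|v\|\le2\|v\|_I$ on $V$ once $\tau$ is large. Put
$$\mathcal K_I(u)=\{v\in V:\ \|u+f-v\|_I\le\mu_0\text{ for some }f\in\mathcal F\}.$$
We claim that, for some large $\tau$ and small $\mu_0>0$, every nonempty such set has radius at most $\rho+\delta$.

Otherwise take counterexamples with $\tau\to\infty$ and $\mu_0\to0$. Center the intervals at zero. Subtract an element of $V$ from each $u$ so that the set contains $0$, with associated disturbance $g_i$. The sets are then uniformly bounded. Along a subsequence, their closures converge in the Hausdorff metric, and $g_i\to g\in\mathcal F$ locally uniformly. For each member $v$ of the $i$th set, $g_i+v$ is within $2\mu_0$ of $\mathcal F$ on $I$. The limit set therefore lies in $\mathcal K(g)$. Its radius is at least $\rho+\delta$, which contradicts (4).

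Let $\mathcal C_I(u)$ be a Chebyshev center of $\mathcal K_I(u)$. If that set is empty, take a best approximation to $u$ from $V$ on $I$. Write $\mu=\|u+f-v\|_I$. If $\mu\le\mu_0$, then $v\in\mathcal K_I(u)$ and (7) holds.

If $\mu>\mu_0$, any member of $\mathcal K_I(u)$ and any best approximation is within $2(F+\mu)$ of $v$ on $I$. Thus $\|\mathcal C_I(u)-v\|\le\rho+\delta+4(F+\mu)$. This gives (7) with $c=4(1+F/\mu_0)$. ∎

We now construct the slow loop. Fix $\delta\in(0,1)$ and the corresponding $\tau$. From here on, constants may depend on the plant, $F$, $L$ and $\delta$. They do not depend on $T$, $x(0)$, or the parameters $\theta,\kappa$ below.

Split $\xi=(\xi_-,\xi_0)$ into its stable and imaginary-axis parts, and split $Q,P,N$ accordingly. Write $Q_0=S+M$, where $S$ is semisimple, $M^\nu=0$ and $SM=MS$. Then $e^{St}$ is bounded on $\mathbb R$. Put
$$z_j=e^{-Sj\tau}\xi_0(j\tau),\qquad G=e^{M\tau}.$$
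By Lemma 2.1 we may identify $z\in\ker M$ with $N_0e^{St}z\in V$. Let $\Pi$ be a projection onto $\ker M$.

Since $(Q_0,P_0)$ is controllable, there is a smooth matrix $\Psi$, supported in $(0,\tau)$, with $\int_0^\tau e^{Q_0(\tau-t)}P_0\Psi(t)\,dt=I$. Given vectors $b_j$, define the reference
$$s_*(t)=\Psi(t-j\tau)e^{S(j+1)\tau}b_j,\qquad j\tau\le t<(j+1)\tau,$$
and put $w_*=R(\partial)s_*$. By (3), $\sigma-\Sigma(\partial)s_*$ obeys the system of Lemma 3.2, with
$$e=s-s_*,\qquad g=f-N\xi-w_*.$$
Apply the controller of that lemma to $e$. Integrating (2) gives
$$z_{j+1}=Gz_j+b_j+d_j,\qquad \langle d\rangle\le c\langle e\rangle. \tag{8}$$

To choose $b_j$, let $I_j=[(j-1)\tau,j\tau)$ and compute $\hat v_j=\mathcal C_{I_j}(u)$, with $\hat v_0=0$. Denote the estimation error by $\tilde v_j=\hat v_j-\Pi z_j$.

The matrix $E=I-G^{-1}$ satisfies $E^\nu=0$ and $\ker E=\ker M$. If $z\notin\ker M$, the last nonzero vector $E^lz$ has $l\ge1$ and lies in $\ker M$. Hence $\ker M$ is the common kernel of the matrices $\Pi E^l$, $l\ge1$. Since $I-\Pi$ vanishes there, matrices $W_l$ exist with
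$$I=\sum_{l=0}^{\nu-1}W_l\Pi E^l,\qquad W_0=I. \tag{9}$$

Let $\mathcal D$ be the unit delay on sequences that vanish for $j<0$, and let $\Delta=1-\mathcal D$. For $\theta\in(0,1)$ and $\gamma=2^{-\nu}\delta$, define
$$\psi_\theta=\frac{\theta\mathcal D}{1-(1-\theta)\mathcal D},\qquad \psi=1-(1-\psi_\theta)(1-\psi_{\gamma\theta})^{\nu-1}.$$
The slow control law is
$$a=-\sum_{l=0}^{\nu-1}W_l\Delta^l\psi\,(\hat v-\Pi a),\qquad b_j=a_{j+1}-Ga_j. \tag{10}$$
Because $\psi$ is strictly causal, $b_j$ is available at time $j\tau$. For $\nu=1$, the law is simply $b_j=-\theta\hat v_j$.

**Lemma 3.4.** *With $Y=\langle\tilde v\rangle+\theta^{-\nu}\langle e\rangle$, the law (10) gives*
$$\langle\Pi z\rangle\le(1+\delta)\langle\tilde v\rangle+c\theta^{-\nu}\langle e\rangle+c\theta Y,\qquad \langle z-\Pi z\rangle+\langle b\rangle\le c\theta Y .$$

*Proof.* Let $\|\cdot\|_1$ denote the $\ell^1$ norm of an impulse response. We have $\|\psi_\theta\|_1=1$, $\|\Delta\psi_\theta\|_1=2\theta$ and $1-\psi_\theta=\Delta/(1-(1-\theta)\mathcal D)$. Consequently $\|(1-\psi_\theta)\psi_{\gamma\theta}\|_1\le2\gamma$. Expand
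$$\psi=\psi_\theta+(1-\psi_\theta)\psi_{\gamma\theta}\sum_{i=0}^{\nu-2}(1-\psi_{\gamma\theta})^i,$$
and write $1-\psi=\chi\Delta^\nu$, where $\chi=(1-(1-\theta)\mathcal D)^{-1}(1-(1-\gamma\theta)\mathcal D)^{1-\nu}$. These formulas give
$$\|\psi\|_1\le1+\delta,\quad \|\Delta\psi\|_1\le c\theta,\quad \|\chi\|_1\le c\theta^{-\nu},\quad \|\Delta\chi\|_1\le c\theta^{1-\nu}. \tag{11}$$

Put $z^\circ=z-a$. By (8), $\Delta z^\circ_j=Ez^\circ_j+G^{-1}d_{j-1}$ for $j\ge1$. Thus $\Delta^lz^\circ=E^lz^\circ+O(d)$ for $l\le\nu\le j$, where $O(d)$ is a fixed linear combination of $d_{j-1},\dots,d_{j-\nu}$. In particular, $\Delta^\nu z^\circ=O(d)$.

Since $\hat v-\Pi a=\Pi z^\circ+\tilde v$, equations (9) and (10) yield
$$z=q+\sum_{l\ge1}W_l\Delta^lq+O(d),\qquad q=\chi\Delta^\nu\Pi z^\circ-\psi\tilde v .$$
By (11), $\langle q\rangle\le(1+\delta)\langle\tilde v\rangle+c\theta^{-\nu}\langle e\rangle$ and $\langle\Delta q\rangle\le c\theta Y$. Also $\langle d\rangle\le c\theta Y$, so $\langle z-q\rangle\le c\theta Y$. The claims follow because $\Pi q=Gq=q$ and $b_j=z_{j+1}-Gz_j-d_j$. ∎

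**Theorem 3.2.** *Suppose that no zero lies in the open right half-plane, and let $U>F+\rho$. For every sufficiently small $T$ there is a $(U,\varepsilon(T))$-controller, using only the samples of $s$, with $\varepsilon(T)\to0$ as $T\to0$. Moreover:*

*(a) For uniform relative degree $r$, $\varepsilon(T)=O(T^{(r+1)/\nu})$.*

*(b) The controller can be chosen so that $|x(t)|+|u(t)|\le c(1+|x(0)|)$ for all $t\ge0$, with $c$ independent of $T$.*

*(c) If $A$ has no eigenvalue in the open right half-plane, it can instead be chosen so that $|u(t)|\le U$ for all $t\ge0$ and all $x(0)$.*

*Proof. Step 1: closing the two loops.* Set $\theta^\nu=\kappa\eta$, with $\kappa$ to be chosen. If there are no imaginary zeros, put $s_*=0$ and omit $z$ and $\tilde v$. Lemma 3.4 and (2) give
$$\langle s\rangle+\langle\xi_-\rangle+\langle w_*\rangle+\langle\dot w_*\rangle\le c\theta Y,\qquad \langle\xi\rangle+\langle\dot\xi\rangle\le cY. \tag{12}$$
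Hence $X\le c(1+Y)$ in Lemma 3.2, and $\theta^{-\nu}\langle e\rangle\le c(1+Y)/\kappa$.

Regard $\Pi z_j$ as a function in $V$, and put $\mu_j=\|u+f-\Pi z_j\|_{I_j}$. We have $u+f=N\xi+w_*+(u+g)$. On $I_j$,
$$\xi_0(t)=e^{St}e^{M(t-j\tau)}z_j+O(\|s\|_{I_j}).$$
Since $e^{Mt}\Pi=\Pi$, it follows that
$$\langle\mu\rangle\le c\big(\langle z-\Pi z\rangle+\langle s\rangle+\langle\xi_-\rangle+\langle w_*\rangle+\langle u+g\rangle\big)\le c(\theta+\eta')(1+Y).$$
By (7), $\langle\tilde v\rangle\le\rho+\delta+c\langle\mu\rangle$. Therefore
$$Y\le\rho+\delta+c(\theta+\eta'+\kappa^{-1})(1+Y).$$

Choose $\kappa$ large and then $T$ small. The finite-horizon form of this inequality, on horizons that are multiples of $\tau$, shows that $x$ and $u$ are bounded. The inequality itself gives $Y\le c$. Lemma 3.4 now yields
$$\langle u\rangle\le F+\langle\Pi z\rangle+\langle\mu\rangle\le F+(1+\delta)(\rho+\delta)+c(\theta+\eta'+\kappa^{-1}).$$
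Fix $U'\in(F+\rho,U)$. Choosing $\delta$, $\kappa$ and $T$ in this order makes $\langle u\rangle<U'$. By (12), $\langle s\rangle\le c(\kappa\eta)^{1/\nu}$. This proves the main assertion and (a). We also have $\langle x\rangle\le c$.

*Step 2: transients.* We use the model recovery idea of Teel and Kapoor (1997). Let $\bar u$ be the output of the controller above, and let $u$ be the input actually applied. Compute
$$\dot\vartheta=A\vartheta+B(u-\bar u),\qquad \vartheta(0)=0,$$
and feed that controller with $s[k]-HC\vartheta[k]$. Whatever $u$ is, $\bar x=x-\vartheta$ and $\bar u$ form a trajectory of Step 1. It suffices to choose $u$ so that $\vartheta\to0$ and $u-\bar u\to0$. Let $\Phi=e^{AT}$ and $\Gamma=\int_0^Te^{At}B\,dt$.

For (b), choose $K,K_o$ with $A+BK$ and $A-K_oHC$ Hurwitz. With componentwise saturation at a level $\bar U$, use
$$\hat x[k+1]=\Phi\hat x[k]+\Gamma u[k]+TK_o\big(s[k]-HC\hat x[k]\big),\qquad \hat x[0]=0,$$
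$$u[k]=K\hat x[k]+\operatorname{sat}_{\bar U}\big(\bar u[k]+K\vartheta[k]-K\hat x[k]\big).$$
Both $\Phi-TK_oHC$ and $\Phi+\Gamma K$ have the form $I+TA_H+O(T^2)$ with $A_H$ Hurwitz. The forcing per step is $O(T)$. Thus $\langle x[\cdot]-\hat x\rangle\le c$ independently of $\bar U$, and the bound in (b) holds for each fixed $\bar U$.

The argument of the saturation equals $\bar u-K\bar x+K(x-\hat x)$. Its upper limit is bounded independently of $\bar U$, $T$ and $x(0)$. For $\bar U$ above that bound, eventually $u[k]=\bar u[k]+K\vartheta[k]$, and so $\vartheta\to0$.

For (c), the pair $(\Phi,\Gamma)$ is controllable for small $T$, and $\Phi$ has spectral radius at most one. Such a system can be steered from any state to zero in finitely many steps with arbitrarily small inputs (Sontag, 1984). Let $\pi$ be a minimum-time feedback with $|\pi|\le U-U'$ and $\pi(0)=0$. Apply
$$u[k]=\operatorname{sat}_{U'}(\bar u[k])+\pi(\vartheta[k]).$$
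The saturation is eventually inactive, and then $\vartheta$ reaches zero in finite time. ∎

**Remark 3.3.** For $\nu=1$, the order in (a) is optimal at every effort. In Lemma 3.1, continue $f_0$ for one period with slope $L$ or $-L$ in one channel. The held input is the same in both cases, while the two values of $s(t_0+T)$ differ by at least $cT^{r+1}$ for small $T$. Semisimple imaginary zeros therefore increase the required effort but leave the order of accuracy unchanged.

### 3.3 Evaluation of the Threshold

The Jung constant $J(V)$ is the supremum of $2\operatorname{rad}\mathcal K/\operatorname{diam}\mathcal K$ over bounded sets $\mathcal K\subset V$ of positive diameter. Bohnenblust (1938) proved that $1\le J(V)\le2d/(d+1)$ in every real normed space of dimension $d\ge1$. We also use Bernstein's inequality, $\|\dot v\|\le\omega\|v\|$ for $v\in V$.

**Theorem 3.3.** *Suppose that no zero lies in the open right half-plane and that $d=\dim V\ge1$. Then*
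$$F+\min\{F,L/\omega\}\le U^*\le(1+J(V))F\le\frac{3d+1}{d+1}F<3F,$$
*where $L/0=\infty$. If $L\ge2\omega F$, then*
$$U^*=(1+J(V))F .$$

*Proof.* By (5), $U^*=F+\rho$. The set $\mathcal K(0)$ contains the ball of radius $\min\{F,L/\omega\}$, which gives the lower bound. Every $\mathcal K(g)$ has diameter at most $2F$, so $\rho\le J(V)F$.

For the converse, take a finite set $\mathcal K\ni0$ of diameter $2F$. Define componentwise
$$g=-\tfrac12\Big(\max_{v'\in\mathcal K}v'+\min_{v'\in\mathcal K}v'\Big).$$
For $v\in\mathcal K$, we have $\|g+v\|\le F$ and
$$g+v=\tfrac12\max_{v'}(v-v')+\tfrac12\min_{v'}(v-v').$$
By Bernstein's inequality, this function has Lipschitz constant at most $2\omega F\le L$. Hence $g\in\mathcal F$ and $\mathcal K\subset\mathcal K(g)$. Taking the supremum over $\mathcal K$ gives $\rho\ge J(V)F$. ∎

### 3.4 The Threshold for Linear Controllers

The control laws of Nguyen et al. (2016, 2019) are linear. To quantify this restriction, let $\Lambda(V)$ be the infimum of the norms of linear projections of $L^\infty(\mathbb R;\mathbb R^m)$ onto $V$.

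**Theorem 3.4.** *Under the hypotheses of Theorem 3.3,*
$$F+\Big(1-\frac{\omega F}{2L}\Big)\Lambda(V)F\le U^*_{\rm lin}\le F+\Lambda(V)F .$$

*Proof. Upper bound.* For long intervals $I$, the inverse of the restriction map $V\to L^\infty(I)$ has norm arbitrarily close to one. A bounded linear operator from a subspace into real $L^\infty$ extends to the whole space with the same norm (Nachbin, 1950). Extend this inverse and compose it with a nearly minimal projection. We obtain a linear map $\mathcal C_I$ that reproduces $V$ and has norm at most $\Lambda(V)+\delta/F$. It satisfies (7) with $\Lambda(V)F$ in place of $\rho$. Step 1 of Theorem 3.2 then produces a linear controller.

*Lower bound.* We may assume $\omega F<2L$. Take linear $(U,1/i)$-controllers and $U'>U$. Apply Lemma 3.1 to two opposite continuations of $f_0$ and subtract the responses. This shows that every disturbance in $\mathcal F$ that vanishes up to $t_0$ produces, from rest, $|u|\le U'$ and $|s|\le2/i$.

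Shift $t_0$ to $-2\ell_i$, where $\ell_i\to\infty$ so fast that the corrections in Lemma 2.2 tend to zero for a basis of $V$. For bounded Lipschitz $f$, let $u_i$ be the control caused by $\beta_{\ell_i}f$. Define $\mathcal Pf=f+\lim u_i$, with the limit taken as in Theorem 3.1. The map $\mathcal P$ is linear. As in (6), it takes values in $V$, and $\|\mathcal Pf-f\|\le U'$ for $f\in\mathcal F$.

For $v\in V$, the disturbance $\beta_{\ell_i}v+\varphi_{i,v}$ causes no control on $t<0$. By linearity, the control caused by $\varphi_{i,v}$ tends to zero. Hence $\mathcal Pv=v$. By causality, $\mathcal Pf$ depends only on the restriction of $f$ to $t\le0$. Choosing the continuation as in Step 3 of Theorem 3.1 gives
$$\|\mathcal Pf\|\le U'-F\qquad(f\in\mathcal F).$$

Let $\mathcal A$ be the centered moving average of width $2F/L$. It maps the ball of radius $F$ in $L^\infty$ into $\mathcal F$. It also preserves $V$, where $\|\mathcal Av-v\|\le\frac{\omega F}{2L}\|v\|$. Thus $(\mathcal A|_V)^{-1}\mathcal P\mathcal A$ is a projection onto $V$, and
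$$\Lambda(V)\le\frac{U'-F}{F\,(1-\omega F/(2L))}.$$
Letting $U'\downarrow U$ completes the proof. ∎

## 4 EXAMPLES

The following thresholds are computed analytically, for minimal realizations with $s=y$. For a single-input plant, averaging a projection over translations (Rudin, 1962) shows that $\Lambda(V)$ is the mean value of $|\sum_k e^{i\omega_kt}|$. The sum runs over the distinct imaginary zeros $i\omega_k$. In each example, all other zeros are assumed stable.

**A zero at the origin.** This occurs when the velocity of a spring-mounted mass is regulated. Here $V=\mathbb R$ and $\omega=0$, so $U^*=U^*_{\rm lin}=2F$ for every $L>0$.

**One antiresonance.** For a single-input plant with zeros $\pm i\omega$, the space $V$ is the Euclidean plane. Jung's theorem gives $J(V)=2/\sqrt3$. For $L\ge2\omega F$,
$$U^*=(1+2/\sqrt3)F\approx2.155F .$$
Since $\Lambda(V)=4/\pi$, the linear threshold tends to $(1+4/\pi)F\approx2.273F$ as $L\to\infty$.

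**Sharpness of the factor 3.** For $m\ge2$, take the stable transfer matrix
$$\frac{\lambda I_m+\mathbf 1\mathbf 1^\top/m}{(\lambda+1)^2},$$
which has relative degree one. Here $V$ consists of the constant vectors whose components sum to zero. The points $e_i-\mathbf 1/m$, with $e_i$ the unit vectors, form a set of diameter $1$. Every element of $V$ has a nonpositive component, so the radius of this set is at least $1-1/m$. With Bohnenblust's bound, this gives
$$U^*=(3-2/m)F\qquad\text{for every }L>0.$$

**Many antiresonances.** Take a single-input plant with $k$ pairs of imaginary zeros at rationally independent frequencies, and let $L\ge2\omega F$. Then $\Lambda(V)=\mathbb E\,|2\sum_{j=1}^k\cos\phi_j|$, with independent uniform phases $\phi_j$. By the central limit theorem, this is asymptotic to $2\sqrt{k/\pi}$. Linear controllers therefore need an effort of order $\sqrt k\,F$, while the controller of Section 3.2 needs less than $3F$.

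## 5 CONCLUSIONS

Under Assumptions 1–3, formula (5) gives the exact effort threshold for arbitrarily accurate sliding by sampled output feedback. It equals the disturbance amplitude precisely for minimum phase plants. With imaginary-axis zeros, motion hidden between the samples creates an excess that faster sampling cannot remove. Unless a zero lies in the open right half-plane, three times the disturbance amplitude always suffices.

The construction uses an exact plant model, and no bound on its settling time is given. We have not decided whether the threshold itself is attained, and the accuracy exponent is not claimed to be optimal for $\nu>1$.
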